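\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\bar{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\len}{\mathrm{len}}

\title{The Price of Non-identical Distributions in Assumption-lean\\ Linear Regression: Sharp Bounds for Large Models\\ and for Many Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{KBBGZ} develop post-selection inference for least squares coefficients from independent, non-identically distributed observations, so that covariates may be fixed, random or a mixture of both. They note that no optimality theory is available. We give one for confidence intervals, with exact first-order constants, under sub-Gaussian conditions on residuals and leverages and consistency of the Gram matrix.

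For a model with $d$ controls, $\sqrt n\ll d\ll n$, the shortest valid interval at any given sub-Gaussian i.i.d.\ law is $(\W+o(1))\,d/\sqrt n$ classical standard errors long. Here $\W$ is the sum of the values of two Bayesian persuasion problems, and $\W=1$ for Gaussian data. Hence no bias correction can restore root-$n$ inference, even when the Gaussian linear model happens to be true. We construct a polynomial-time interval that is valid in this range and comes arbitrarily close to the bound for Gaussian data.

When the number of candidate models dominates instead, and validity is also required for non-random data, the max-$|t|$ intervals can be shortened at any given distribution by a factor of two, and by no more.
\end{abstract}

\section{Introduction and Motivation}

\subsection{Motivation of the Problem}

An analyst who fits a linear regression can seldom say exactly what is random in the data. Some covariates are set by design, some are sampled, and the units may come from different sites or periods. Once the linear model is misspecified these distinctions matter, because they change the target of estimation.

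\citet{KBBGZ} offer an attractive way out. They take the observations to be independent, with otherwise unrelated distributions, and define the target as the minimizer of the average expected squared error. Fixed and i.i.d.\ covariates are both special cases. In this framework they construct confidence regions that remain valid after arbitrary variable selection. They also remark that they have no framework in which to ask whether the regions are as small as possible.

The known cost of allowing non-identical distributions is mild. The variance of the estimator cannot be estimated consistently, but the sandwich estimator errs on the safe side \citep{LS,BPS}. One therefore proceeds as if the data were i.i.d., and nothing is lost if they are. This reasoning concerns a few small models. Two questions arise beyond that setting.
\begin{itemize}
\item[\bf(Q1)] \emph{Large models.} With $d\gg\sqrt n$ random covariates, the bias of least squares can exceed its standard error. For i.i.d.\ data the bias can be removed for $d$ well beyond $\sqrt n$ \citep{CKR,Lin}. With fixed covariates there is no bias. What is possible under independence alone?
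\item[\bf(Q2)] \emph{Many models.} The max-$|t|$ intervals of \citet{Berk} are centered at least squares and can be very wide. How much shorter can valid intervals be at a favorable distribution, if they may use shrinkage, sparse estimation or any other device?
\end{itemize}
We answer both questions from one observation. An i.i.d.\ sample remains independent after we condition on side information about each observation. A procedure that is valid under independence must therefore cover every target that such conditioning can produce. Finding the most extreme of these targets is a problem of information design.

\subsection{Overview}

Throughout, validity is asymptotic and is required over all independent observations that satisfy conditions (A1) and (A2) of Section~\ref{sec:form}. Let $N$ be the number of coefficients under consideration. Let $s$ be the ratio of the residual standard deviations of the response and of the covariate of interest, so that $s/\sqrt n$ is the classical standard error. Our contributions are as follows.
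\begin{enumerate}
\item We construct simultaneous intervals that are valid when $\log N=o(\sqrt n/\log n)$ (Theorem~\ref{thm:valid}). They can be computed in polynomial time from the selected model alone. Condition (A2) follows from (A1) when $d\log^2(nN)=o(n)$, so $d$ may far exceed $\sqrt n$.
\item For one model with $\sqrt n\ll d\ll n$, we find the shortest possible length at \emph{each} sub-Gaussian i.i.d.\ law (Theorem~\ref{thm:opt}). It is $(\W+o(1))\,sd/n$, where $\W$ is defined by Bayesian persuasion. For Gaussian errors $\W=1$. In that case our simultaneous intervals come arbitrarily close to the single-model bound, provided the models have comparable sizes and $\log N=o(\min\{d^2/n,n/d\})$ (Corollary~\ref{cor}).
\item For fixed controls with $d/n\to\gamma\in(0,1)$ and Gaussian errors, the length is at least $s\gamma/\sqrt{1-\gamma}$ to first order. This is sharp when the largest leverage tends to $\gamma$ (Theorem~\ref{thm:prop}).
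\item Suppose the max-$|t|$ critical value is of larger order than $1+(\log N)^{2/3}n^{-1/6}+d/\sqrt n$, with $\log N=o(\sqrt n/\log n)$, and that non-random data must also be covered. Then at any given distribution the shortest simultaneous intervals have half the max-$|t|$ length (Theorem~\ref{thm:half}).
\end{enumerate}
The lower bounds hold distribution by distribution. They apply even to a procedure designed with the true distribution in mind, as long as it remains valid elsewhere.

Section~\ref{sec:not} formulates the problem and Section~\ref{sec:pers} connects it to persuasion. Sections~\ref{sec:large} and~\ref{sec:many} treat (Q1) and (Q2). Section~\ref{sec:disc} discusses limitations and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Notation and Problem Formulation}\label{sec:not}

\subsection{Notation Related to Regression Data and OLS}

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\xi\|_2=(\E|\xi|^2)^{1/2}$. The observations $Z_i=(X_i,Y_i)\in\R^p\times\R$, $1\le i\le n$, are independent. The list of their laws is called an \emph{array}, and everything may depend on $n$. Set
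\[
\Eb g=\frac1n\sum_{i=1}^n\E g(Z_i),\qquad \Pn g=\frac1n\sum_{i=1}^n g(Z_i).
\]
A function of $Z$ written without the index $i$ has the average law, whose expectation is $\Eb$. The target in model $M\subseteq\{1,\dots,p\}$ is the minimizer of $\Eb(Y-X(M)^\top\theta)^2$.

Let $\mathcal I$ be a given set of $N$ pairs $\iota=(j,M)$ with $j\in M$ and $|M|\ge2$, and put $\ell=\log(3N)$. The following quantities depend on $\iota$, which we often suppress.
\begin{itemize}
\item $\beta$ is the coefficient of $X(j)$ in the target of model $M$.
\item $W=X(M\setminus\{j\})$ is the vector of \emph{controls}, which may include an intercept. Its dimension is $d_\iota$, and $\Sigma=\Eb WW^\top$ is assumed non-singular. We put $d=\max_\iota d_\iota$.
\item $a$ and $r$ are the residuals, under $\Eb$, of $X(j)$ on $W$ and of $Y$ on $X(M)$. We assume that $\sigma_a^2=\Eb a^2$ and $\sigma_r^2=\Eb r^2$ are positive, and set $s=\sigma_r/\sigma_a$.
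\end{itemize}
The standardized variables are $w=\Sigma^{-1/2}W$, $A=a/\sigma_a$, $R=r/\sigma_r$, $e=(A,R)$, and
\[
\xi=d_\iota^{-1/2}(wA,\,wR)\in\R^{d_\iota}\times\R^{d_\iota},\qquad
\zeta=d_\iota^{-1/2}|w|\,(A,R)\in\R\times\R .
\]
Finally, $v^2=\Eb A^2R^2$ and $b=\Eb\zeta(1)\zeta(2)$. A hat means that $\Eb$ is replaced by $\Pn$ throughout a definition. Thus $\hat\beta$ is the OLS estimator, $\hat s\hat v/\sqrt n$ is its sandwich standard error, and $h_i=|\hat w_i|^2/n$ is the leverage of observation $i$ among the controls. An interval is taken to be $\R$ when the sample quantities in it are undefined.

All $o_p$ and $O_p$ statements are uniform over $\iota\in\mathcal I$. Constants $C$ do not depend on $n$ or $\iota$.

\subsection{Problem Formulation}\label{sec:form}

We use the following conditions on a sequence of arrays.
\begin{description}
\item[(A1)] For some constant $\kappa$ and all $\iota$, $\ \Eb\exp\{(|e|^2+|w|^2/d_\iota)/\kappa^2\}\le2$.
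\item[(A2)] $\|\Pn ww^\top-I\|_{op}+\max_i|w_i|^2/n=o_p(1)$.
\item[(A3)] $\ell\log n=o(\sqrt n)$.
\end{description}
Condition (A2) implies $d=o(n)$. Intervals $\{\hat I_\iota\}$ are called \emph{valid} if
\[
\liminf_{n\to\infty}\PP\big(\beta_\iota\in\hat I_\iota\text{ for all }\iota\in\mathcal I\big)\ge1-\alpha
\]
along every sequence of arrays satisfying (A1) and (A2). Here $\alpha\in(0,1/2)$ is fixed. By Theorem 3.1 of \citet{KBBGZ}, simultaneous coverage is the same as coverage after an arbitrary data-driven choice of $\iota$.

We call a sequence of i.i.d.\ laws \emph{regular} if, for some constant $\kappa_0$, we have $\E\exp\{(t^\top(w,e))^2/\kappa_0^2\}\le2$ for all unit vectors $t$ and all $\iota$. Neither linearity nor homoskedasticity is involved. At a regular law, with probability at least $1-4e^{-x}$,
\begin{equation}\label{eq:subg}
|w_1|^2\le C(d_\iota+x),\qquad
\|\Pn ww^\top-I\|_{op}\le C\Big(\sqrt{\tfrac{d_\iota+x}{n}}+\tfrac{d_\iota+x}{n}\Big);
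\end{equation}
see \citet[Theorem 5.39]{Ver}. So regular laws satisfy (A1) and (A2) whenever $d+\ell=o(n)$.

\begin{rem}[Reach of the Assumptions]
With fixed controls, (A2) says only that $\max_i h_i\to0$. In general it follows from (A1) if $d\log^2(nN)=o(n)$. Indeed, truncating $|w_i|^2$ at $Cd\log(nN)$ changes no observation with probability tending to one, and changes $\Eb ww^\top$ by $o(1)$. The matrix Bernstein inequality \citep{Tropp} then bounds the deviation by a constant times $\{d\log^2(nN)/n\}^{1/2}$.
\end{rem}

\subsection{Alternative Approaches}

Max-$|t|$ intervals for non-identically distributed observations were developed by \citet{BPS} for a fixed collection of models, and by \citet{All} in growing dimension. For a single misspecified model and i.i.d.\ data, \citet{KRW} justify sandwich intervals for $d=o(\sqrt n)$ up to logarithms. \citet{CKR} and \citet{Lin} reach $d=o(n^{2/3})$, again up to logarithms, by correcting the bias. We know of no earlier treatment of the range $d\gg\sqrt n$ that allows for the bias under arbitrary heterogeneity.

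\citet{AIZ} show that conditioning on covariates changes both the target and the variance. In fixed dimension the target moves by $O_p(n^{-1/2})$, which the sandwich variance absorbs. The effect studied in Section~\ref{sec:large} is a systematic shift of larger order. Judging a uniformly valid interval by its length at one distribution is the standard way to measure the scope for adaptation \citep{Low,AK}.

\section{Valid Inference and Bayesian Persuasion}\label{sec:pers}

A \emph{signal} about a random vector is any random vector jointly distributed with it. Let $(Z_i,G_i)$ be independent pairs. The laws of $Z_i$ given $G_i$ form a random array $\mathbf P'$, the \emph{conditional array}. Write $\beta'$ for its vector of targets.

\begin{thm}\label{thm:transfer}
Suppose a region $\hat{\mathcal R}$ computed from $Z_1,\dots,Z_n$ covers the target with probability at least $1-\alpha$ under every array in a class $\mathcal C$. Let $\mathcal E$ be an event determined by the signals, on which $\mathbf P'\in\mathcal C$. Then
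\[
\PP(\beta'\in\hat{\mathcal R})\ge(1-\alpha)\PP(\mathcal E).
\]
\end{thm}
\begin{proof}
Given the signals, the observations are independent with array $\mathbf P'$. The conditional coverage is therefore at least $1-\alpha$ on $\mathcal E$.
\end{proof}

To measure how far signals can move the target, define $q(x,y)=x^\top y$ on $\R^m\times\R^m$. For a square-integrable random element $\xi$ of this space, set
\[
\V_\pm(\xi)=\sup_G\ \pm\,\E\, q\big(\E[\xi\mid G]\big),
\]
where the supremum is over all signals. This is the value of a Bayesian persuasion problem \citep{KG}. For $m=1$ it is the disclosure problem of \citet{RS}. Below, $\rho$ is a uniform random sign independent of $\zeta$.

\begin{lem}\label{lem:V}
The following hold for arbitrary square-integrable random vectors.
\begin{itemize}
\item[(a)] $|\V_\pm(\xi)-\V_\pm(\xi')|\le\frac12\|\xi-\xi'\|_2(\|\xi\|_2+\|\xi'\|_2)$.
\item[(b)] If $\xi=(u\zeta(1),u\zeta(2))$ for a random vector $u$ with $|u|\le1$, then $\V_\pm(\xi)\le\V_\pm(\rho\zeta)$.
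\item[(c)] $0\le\V_\pm(\rho\zeta)\le\frac12\{\|\zeta(1)\|_2\|\zeta(2)\|_2\pm\E\zeta(1)\zeta(2)\}$. Both values equal $1/2$ if $\zeta\sim N(0,I_2)$.
\item[(d)] Let $\E|\xi|^4\le C_0$ and $\epsilon>0$. There are functions $\phi_\pm$ such that
\[
\V_\pm(\xi')\le\E\phi_\pm(\xi')\ \text{ for every }\xi',\qquad \E\phi_\pm(\xi)\le\V_\pm(\xi)+\epsilon .
\]
They satisfy $|\phi_\pm(0)|\le C$ and $|\phi_\pm(x)-\phi_\pm(y)|\le C(1+|x|+|y|)|x-y|$, where $C$ depends only on $C_0$ and $\epsilon$.
\end{itemize}
\end{lem}

The proof is in Appendix~\ref{app:V}. Part (b) reduces a problem in $2d$ dimensions to one in the plane, where it can be solved from data. The Gaussian case of (c) is known \citep{Tam}, and (d) is a version, with dimension-free constants, of the duality in \citet{DK}.

The link with least squares goes through the heterogeneity term
\[
H=\frac1n\sum_{i=1}^n q(\E\xi_i).
\]
If $J$ is uniform on $\{1,\dots,n\}$, then $\xi_J$ has the average law and $J$ is a signal about it. Hence
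\begin{equation}\label{eq:H}
\pm H\le\V_\pm(\xi)\le\V_\pm(\rho\zeta).
\end{equation}
Let $\hat\V_\pm$ be the value of $\V_\pm$ at the uniform law on the $2n$ points $\pm\hat\zeta_i\in\R^2$. Put $\delta_\iota=d_\iota/n+n^{-1/2}$.

\begin{lem}\label{lem:exp}
Under (A1)--(A3) the following hold.
\begin{itemize}
\item[(a)] $\hat s/s=1+o_p(1)$, the numbers $b$ and $H$ are bounded, and
\begin{equation}\label{eq:exp}
\frac{\hat\beta-\beta}{s}=\Pn[AR]-\frac{d_\iota}{n}(b-H)+o_p(\delta_\iota).
\end{equation}
\item[(b)] $(d_\iota/n)\{|\hat b-b|+|\hat\V_\pm-\V_\pm(\rho\zeta)|\}=o_p(\delta_\iota)$, and $\hat v\ge v-o_p(1)$.
\item[(c)] On the event that the eigenvalues of $\hat\Sigma$ lie in $[1/2,2]$, $\ (d_\iota/n)\Pn|\hat\xi-\xi|^2=o_p(\delta_\iota)$.
\end{itemize}
\end{lem}
See Appendix~\ref{app:exp} for the proof.

\begin{rem}[Neither Standard Center Is Safe]
For i.i.d.\ data $H=0$, and \eqref{eq:exp} exhibits the familiar bias of order $d/n$. If all covariates are fixed, then $H=b$. So when $d\gg\sqrt n$ and $b$ stays away from zero, a root-$n$ interval around $\hat\beta$ fails for random covariates. One around the corrected estimator $\hat\beta+\hat s\hat b\,d/n$ fails for fixed covariates. For other arrays $H$ need not even lie between $0$ and $b$.
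\end{rem}

\section{Inference in Large Models}\label{sec:large}

\subsection{Valid Confidence Intervals}

Fix any $\eta>0$. Define
\[
\hat c_\iota=(\hat v+\eta)\sqrt{\frac{2\log(2N/\alpha)}{n}}+\eta\frac{d_\iota}{n}
\]
and
\begin{equation}\label{eq:I}
\hat I_\iota=\hat\beta+\hat s\left[\frac{d_\iota}{n}(\hat b-\hat\V_+)-\hat c_\iota,\ \ \frac{d_\iota}{n}(\hat b+\hat\V_-)+\hat c_\iota\right].
\end{equation}

\begin{thm}\label{thm:valid}
Under (A3), the intervals \eqref{eq:I} are valid.
\end{thm}
\begin{proof}
Let $x=\log(2N/\alpha)$. We have $\Eb AR=0$, and (A1) gives $\Eb|AR|^k\le2\,k!\,\kappa^{2k}$. Apply Bernstein's inequality \citep[Theorem 2.10]{BLM} with variance factor $n(v+\eta/3)^2$, and take a union bound. With probability at least $1-\alpha$,
\[
|\Pn[AR]|\le(v+\eta/3)\sqrt{2x/n}+Cx/n\qquad\text{for all }\iota.
\]
The last term is $o(\sqrt{x/n})$. By \eqref{eq:H} and \eqref{eq:exp}, $(\beta-\hat\beta)/s$ lies within $|\Pn[AR]|+o_p(\delta_\iota)$ of the interval
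\[
\frac{d_\iota}{n}\big[b-\V_+(\rho\zeta),\ b+\V_-(\rho\zeta)\big].
\]
By Lemma~\ref{lem:exp}, replacing $s,b,\V_\pm,v$ by their estimates costs $o_p(d_\iota/n+\sqrt{x/n})$. The terms in $\eta$ absorb all these errors.
\end{proof}

\begin{rem}[A Closed Form]\label{rem:closed}
Replacing $\hat\V_\pm$ by the bounds in Lemma~\ref{lem:V}(c) enlarges \eqref{eq:I} to
\[
\hat\beta+\frac{\sum_i h_i\hat a_i\hat r_i}{2\sum_i\hat a_i^2}\ \pm\ \left\{\frac{(\sum_i h_i\hat a_i^2)^{1/2}(\sum_i h_i\hat r_i^2)^{1/2}}{2\sum_i\hat a_i^2}+\hat s\,\hat c_\iota\right\}.
\]
This interval applies \emph{half} of the i.i.d.\ bias correction. It loses nothing for Gaussian errors, but it can be wasteful otherwise. For example, if $|\zeta(1)|=1$, then $\V_\pm(\rho\zeta)\le\E|\zeta(2)|$, which may be far below $\|\zeta(2)\|_2$.
\end{rem}

\begin{rem}[Computation]
Let $x_1,\dots,x_{2n}$ be the points $\pm\hat\zeta_i$, and let $y$ range over a grid of mesh $\epsilon$ on a square containing them. Maximize $\pm\sum_{k,y}\pi_{ky}q(y)$ over $\pi\ge0$, subject to $\sum_y\pi_{ky}=1/(2n)$ and $\|\sum_k\pi_{ky}(x_k-y)\|_\infty\le\epsilon\sum_k\pi_{ky}$. A feasible $\pi$ is a signal whose conditional means are near grid points, and rounding the conditional mean of any signal gives a feasible $\pi$. This linear program therefore returns $\hat\V_\pm$ up to $O(\epsilon\max_k|x_k|+\epsilon^2)$. Since $\max_k|x_k|\le2n$, accuracy $1/n$ takes polynomial time. Only the selected model has to be fitted.
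\end{rem}

\subsection{The Shortest Valid Interval}

For a regular law define
\[
\W=\V_+(\xi)+\V_-(\xi).
\]

\begin{thm}\label{thm:opt}
Let $N=1$, $d/\sqrt n\to\infty$ and $d/n\to0$. Fix a regular sequence of laws and $\epsilon>0$. Probabilities below are computed under this sequence.
\begin{itemize}
\item[(a)] Every valid interval $\hat I$ satisfies
\[
\liminf_{n\to\infty}\PP\Big(\len(\hat I)\ge(\W-\epsilon)\frac{sd}{n}\Big)\ge1-2\alpha .
\]
\item[(b)] There is a valid interval $\hat I$, which may depend on the sequence, with
\[
\PP\Big(\len(\hat I)\le(\W+\epsilon)\frac{sd}{n}\Big)\to1 .
\]
\item[(c)] $\W\ge\E[\,|w|^2|AR|\,]/d-C/d$.
\end{itemize}
\end{thm}

The proof is in Appendix~\ref{app:opt}. In classical situations the single procedure \eqref{eq:I} already attains the bound, and it does so after selection.

\begin{cor}\label{cor}
Consider a regular sequence of laws. Suppose that $\min_\iota d_\iota/d$ is bounded away from zero and $\ell=o(\min\{d^2/n,n/d\})$. Suppose also that, for every $\iota$, the error vector $e$ is independent of $W$ and one of the following holds:
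\begin{itemize}
\item[(i)] $e\sim N(0,I_2)$;
\item[(ii)] $e$ and $-e$ have the same law, and $|w|^2/d_\iota\to1$ in probability, at a rate uniform in $\iota$.
\end{itemize}
Then the intervals \eqref{eq:I} satisfy
\[
\len(\hat I_\iota)=\{\W_\iota+2\eta+o_p(1)\}\frac{s_\iota d_\iota}{n}.
\]
In case (i), $\W_\iota=1$.
\end{cor}
\begin{proof}
The growth condition gives $\ell=o(n^{1/3})$, so (A3) holds. By Lemma~\ref{lem:exp} and the bound \eqref{eq:vhat} on $\hat v$ in Appendix~\ref{app:exp}, the display holds with $\V_+(\rho\zeta)+\V_-(\rho\zeta)$ in place of $\W_\iota$.

A signal may disclose $w$ together with any signal about $e$. Since $\E|w|^2=d_\iota$, this gives
\[
\V_\pm(\rho e)=\V_\pm(e)\le\V_\pm(\xi)\le\V_\pm(\rho\zeta).
\]
In case (i), Lemma~\ref{lem:V}(c) shows that the left side equals $1/2$ and the right side is at most $1/2$. In case (ii), $\|\zeta-e\|_2\to0$, so the two sides differ by $o(1)$ by Lemma~\ref{lem:V}(a).
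\end{proof}

\begin{rem}[The Least Favorable Arrays]\label{rem:lf}
For Gaussian errors the extremal signals are $(W,A+R)$ and $(W,A-R)$. Under the resulting arrays the controls are fixed, and $(X_i(j),Y_i)$ is bivariate normal with a common covariance matrix and means that are not linear in $W_i$. A little noise in the signal makes this covariance matrix non-singular, at an arbitrarily small cost in the constant. So the lower bound persists even if the analyst knows that the controls are fixed and that the noise is homoskedastic and Gaussian.
\end{rem}

\subsection{Fixed Controls in Proportional Dimension}

When $d$ is proportional to $n$, valid intervals do not shrink at all.

\begin{thm}\label{thm:prop}
Let $N=1$, let the controls be non-random, and let $d/n\to\gamma\in(0,1)$. Consider all sequences of arrays with these controls and $\Eb|e|^4=O(1)$.
\begin{itemize}
\item[(a)] Suppose $\hat I$ has asymptotic coverage at least $1-\alpha$ along each such sequence. If the $e_i$ are i.i.d.\ $N(0,I_2)$, then for every $\epsilon>0$,
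\[
\liminf_{n\to\infty}\PP\Big(\len(\hat I)\ge s\Big\{\frac{\gamma}{\sqrt{1-\gamma}}-\epsilon\Big\}\Big)\ge1-2\alpha .
\]
\item[(b)] Let $h=\max_ih_i$ be bounded away from one. For every $\eta>0$, the interval $\hat\beta\pm\hat s\{h/(2\sqrt{1-h})+\eta\}$ has coverage tending to one along each such sequence. If $h\to\gamma$ and the errors are as in (a), its length is $s\{\gamma/\sqrt{1-\gamma}+2\eta+o_p(1)\}$.
\end{itemize}
\end{thm}
See Appendix~\ref{app:prop} for the proof.

\section{Inference over Many Models}\label{sec:many}

We turn to the regime where selection is the dominant cost. Now $\beta$ and $\hat\beta$ denote vectors in $\R^N$. For $x\in\R^N$ define
\[
\|x\|_s=\max_\iota\frac{\sqrt n\,|x_\iota|}{s_\iota},\qquad
S=\big(\sqrt n\,\Pn[A_\iota R_\iota]\big)_{\iota\in\mathcal I},\qquad K=\E\|S\|_\infty,
\]
and put $\tau_n=1+\ell^{2/3}n^{-1/6}+d/\sqrt n$. The \emph{length} of a family of intervals is the $\|\cdot\|_s$-norm of the vector of their lengths.

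If $S$ were symmetric, $\mu+S$ and $\mu-S$ would have the same law. The next lemma, proved in Appendix~\ref{app:refl}, shows that their norms nearly agree without any symmetry.

\begin{lem}\label{lem:refl}
Assume (A1) and (A3). For all large $n$, all $\mu\in\R^N$ and $1\le x\le\ell^{2/3}n^{1/3}$, with probability at least $1-4e^{-x}$, both $\|\mu+S\|_\infty$ and $\|\mu-S\|_\infty$ are within $C(\sqrt x+\ell^{2/3}n^{-1/6})$ of $\E\|\mu+S\|_\infty$.
\end{lem}

Take $\mu=0$ and use \eqref{eq:exp}. Under (A1)--(A3) this gives
\begin{equation}\label{eq:K}
\|\hat\beta-\beta\|_s=K+O_p(\tau_n).
\end{equation}
So if $K/\tau_n\to\infty$, exactly calibrated max-$|t|$ intervals with standard errors $s_\iota/\sqrt n$ have length $(2+o(1))K$.

Let $\mathcal B\subset\R^N$ be a non-random list of guesses for $\beta$, with $\ell_0=\log(3|\mathcal B|)\le\ell$. Let $\tilde\beta\in\mathcal B$ minimize $\|\hat\beta-\theta\|_{\hat s}$ over $\theta\in\mathcal B$, and let $\hat T$ be the minimum. For $\eta>0$ and a sequence $c_n$ with $c_n/(\tau_n+\sqrt{\ell_0})\to\infty$, define
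\begin{equation}\label{eq:J}
\hat J_\iota=\frac{\hat\beta_\iota+\tilde\beta_\iota}{2}\pm\frac{\hat s_\iota}{\sqrt n}\Big\{\frac{1+\eta}{2}\hat T+c_n\Big\}.
\end{equation}
We say that intervals \emph{cover non-random data} if their simultaneous coverage is at least $1-\alpha-o(1)$, uniformly over arrays of point masses with unique targets. Such arrays belong to the framework of \citet{KBBGZ}, and any intervals that contain $\hat\beta$ have this property.

\begin{thm}\label{thm:half}
Assume (A3).
\begin{itemize}
\item[(a)] The intervals \eqref{eq:J} are valid and cover non-random data, whatever the list $\mathcal B$.
\end{itemize}
Now fix any sequence of arrays that satisfies (A1), (A2) and $K/\tau_n\to\infty$.
\begin{itemize}
\item[(b)] For every $\epsilon>0$, any valid intervals that cover non-random data have length at least $(1-\epsilon)K$ with probability at least $1-2\alpha-o(1)$.
\item[(c)] If $c_n=o(K)$ and $\min_{\theta\in\mathcal B}\|\beta-\theta\|_s=o(K)$, then the intervals \eqref{eq:J} have length at most $(1+\eta+o_p(1))K$.
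\end{itemize}
\end{thm}
\begin{proof}
(a) For $\theta\in\mathcal B$ put $\mu_\iota=\sqrt n(\beta_\iota-\theta_\iota)/s_\iota$. By \eqref{eq:exp}, uniformly in $\theta$,
\[
\|\hat\beta-\theta\|_s=\|\mu+S\|_\infty+O_p(\tau_n),\qquad
\|2\beta-\hat\beta-\theta\|_s=\|\mu-S\|_\infty+O_p(\tau_n).
\]
Apply Lemma~\ref{lem:refl} with $x$ equal to $\ell_0$ plus a large constant, and take a union bound over $\mathcal B$. We obtain
\[
\Big\|\beta-\frac{\hat\beta+\tilde\beta}{2}\Big\|_s\le\frac12\|\hat\beta-\tilde\beta\|_s+O_p(\tau_n+\sqrt{\ell_0}).
\]
Replacing $s$ by $\hat s$ multiplies each norm by $1+o_p(1)$, so the coverage tends to one. For non-random data $\beta=\hat\beta$, and $\hat J_\iota$ always contains $\hat\beta_\iota$.

(b) Apply Theorem~\ref{thm:transfer} with $G_i=Z_i$, so that $\beta'=\hat\beta$. With probability at least $1-2\alpha-o(1)$, every interval contains both $\hat\beta_\iota$ and $\beta_\iota$. Now use \eqref{eq:K}.

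(c) By \eqref{eq:K} and the triangle inequality, $\hat T\le(1+o_p(1))K$.
\end{proof}

\begin{rem}[The Two Regimes]
If $K$ is of order $\sqrt\ell$, the condition $K/\tau_n\to\infty$ amounts to $\ell\gg1+d^2/n$. Corollary~\ref{cor} concerns $\ell\ll d^2/n$. Thus it is the comparison of $\log N$ with $d^2/n$ that decides whether selection or heterogeneity is the larger cost.
\end{rem}

\begin{rem}[Connection to High-dimensional Estimation]
\citet{KBBGZ} ask how post-selection inference is related to high-dimensional estimation. Theorem~\ref{thm:half} gives one answer. Take $\mathcal B$ to be the targets implied by a grid on a sparse or otherwise structured working model. If $\ell_0=o(K^2)$ and the grid comes within $o(K)$ of the truth, then the intervals are halved. If the working model is wrong, they remain valid. No estimator yields a larger gain. By contrast, for a Gaussian mean in $\R^p$ with known variance, a correct guess reduces the radius of a confidence ball from order $p^{1/2}$ to order $p^{1/4}$ \citep{Li}.

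Centering halfway between an observation and a guess has a precedent in intervals based on one observation of unknown variance \citep{BM}.
\end{rem}

\section{Discussion of the Current Approach}\label{sec:disc}

The intervals \eqref{eq:I} do not require the analyst to decide which covariates are random. They use no knowledge of the constant in (A1), and they are unchanged by invertible linear transformations of the controls. The version in Remark~\ref{rem:closed} needs only residuals and leverages.

There are several limitations. The results are asymptotic and of first order, and we do not determine the constant when $\log N$ and $d^2/n$ are comparable. The interval in Theorem~\ref{thm:opt}(b) is tailored to one law and serves to show that the bound is exact. We prove that a single procedure attains the bound only under the conditions of Corollary~\ref{cor}. The upper bound in proportional dimension needs fixed controls. The intervals \eqref{eq:J} require a maximum over all models, as max-$|t|$ intervals do. They can also be long when every guess is poor, so they are best intersected with a conventional family. Asymptotically this costs no coverage, because their own coverage tends to one.

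\section{Conclusions and Future Directions}\label{sec:conc}

For a few small models, an analyst loses nothing at an i.i.d.\ law by assuming only independence. We have shown that this ends at $d\approx\sqrt n$. Beyond that point, a valid interval at a regular law is at least about $\W d/\sqrt n$ standard errors long. Identical distribution is therefore an essential assumption behind bias correction. When selection dominates, the same conditioning argument limits any improvement on max-$|t|$ intervals to a factor of two, and this factor is attainable.

Theorem~\ref{thm:transfer} makes no use of least squares. We expect the second-order term of other smooth estimators to define a persuasion problem in the same way. It would also be useful to know how much of the loss is recovered when each distribution is observed several times.

\appendix
\begin{center}APPENDIX\end{center}

\section{Proof of Lemma \ref{lem:V}}\label{app:V}

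Changing the sign of the second block of a vector exchanges $\V_+$ and $\V_-$, so we treat $\V=\V_+$. On an extended probability space, a signal about $\xi$ can be realized jointly with any other given variables.

(a) We have $q(x)=x^\top Jx/2$ for a symmetric orthogonal matrix $J$. Hence
\begin{equation}\label{eq:q}
|q(x)-q(y)|\le\tfrac12|x-y|\,|x+y|.
\end{equation}
Apply this to $\E[\xi\mid G]$ and $\E[\xi'\mid G]$, and use the Cauchy--Schwarz and Jensen inequalities.

(b) Given a signal $G$, write $\E[\xi\mid G]=(x,y)$. Let $t$ be a $G$-measurable unit vector with $t^\top(x+y)=|x+y|$. Then
\[
4x^\top y=|x+y|^2-|x-y|^2\le\{t^\top(x+y)\}^2-\{t^\top(x-y)\}^2=4(t^\top x)(t^\top y).
\]
Draw a sign $\rho'$ with $\E[\rho'\mid u,\zeta,G]=t^\top u$, and an independent uniform sign $\rho''$. Then $\rho=\rho'\rho''$ is uniform and independent of $\zeta$, and
\[
\E[\rho\zeta\mid G,\rho'']=\rho''(t^\top x,\,t^\top y).
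\]
So the signal $(G,\rho'')$ about $\rho\zeta$ has value at least $\E x^\top y$.

(c) The constant signal has value zero. For $c>0$ we have $xy\le(cx+y/c)^2/4$. Jensen's inequality gives $\V(\rho\zeta)\le\E(c\zeta(1)+\zeta(2)/c)^2/4$, and we minimize over $c$. If $\rho\zeta\sim N(0,I_2)$, disclosing the sum of its coordinates has value $1/2$.

(d) Let $\Pi$ be the projection onto the ball of radius $t$ around zero, and let $\nu$ be the law of $\Pi\xi$. Regard $\V$ as a function of laws $\mu$ on this ball. It is concave, because a signal can disclose the component of a mixture. By \eqref{eq:q}, it is $t$-Lipschitz for the Wasserstein distance $W_1$.

Let $\mathcal F$ be the compact convex set of $t$-Lipschitz functions on the ball that vanish at zero. Kantorovich--Rubinstein duality and Sion's minimax theorem give
\[
\V(\nu)=\sup_\mu\{\V(\mu)-tW_1(\mu,\nu)\}=\min_{f\in\mathcal F}\sup_\mu\Big\{\V(\mu)-\int f\,d\mu+\int f\,d\nu\Big\}.
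\]
For the minimizing $f$ put $c=\V(\nu)-\int f\,d\nu$, so that $|c|\le2t^2$. Then $\V(\mu)\le c+\int f\,d\mu$ for all $\mu$, with equality at $\nu$. Define
\[
\phi(x)=c+f(\Pi x)+g(x),\qquad g(x)=\epsilon'|x|^2+|x-\Pi x|^2/\epsilon' .
\]
By (a), $|\V(\xi')-\V(\Pi\xi')|\le\E g(\xi')$ for every $\xi'$. Therefore $\V(\xi')\le\E\phi(\xi')$ and $\E\phi(\xi)\le\V(\xi)+2\E g(\xi)$. Finally, $\E g(\xi)\le\epsilon'C_0^{1/2}+C_0/(\epsilon't^2)$. Choose $\epsilon'$ small and then $t$ large. The stated bounds on $\phi$ follow from its definition. \qed

\section{Proof of Lemma \ref{lem:exp}}\label{app:exp}

We use the following consequence of \citet[Theorem 4]{Ada}. Let $y_i$ be independent centered vectors and $T=|\sum_iy_i|$. Put $\sigma^2=\sup_{|t|=1}\sum_i\E(t^\top y_i)^2$. For $\chi\in(0,1]$, let $B$ satisfy $\E\exp\{(\max_i|y_i|/B)^\chi\}\le2$. Then for $\epsilon\in(0,1)$ and $x>0$,
\begin{equation}\label{eq:ada}
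\PP\big(|T-\E T|>\epsilon\,\E T+C_{\epsilon,\chi}(\sigma\sqrt x+Bx^{1/\chi})\big)\le8e^{-x}.
\end{equation}

\emph{Scalar averages.} Suppose $\Eb\exp(|g|^\chi/C)\le2$. By Jensen's inequality, \eqref{eq:ada} applies to the centered variables $g(Z_i)$ with $B\le C(\log n)^{1/\chi}$ and $\E T\le\sigma\le C\sqrt n$. By (A3), uniformly over any $O(N)$ such functions,
\begin{equation}\label{eq:lln}
\Pn g-\Eb g=O_p(\sqrt{\ell/n})\ \text{ if }\chi=1,\qquad \Pn g-\Eb g=o_p(1)\ \text{ if }\chi=1/2 .
\end{equation}
By (A1), the first case covers $A^2$, $R^2$ and $AR$. The second covers $|e|^4$ and all functions bounded by $C(1+|\xi|^2)$. Note that $|\xi|=|\zeta|$.

\emph{The quadratic term.} Let $u$ be one of $A$, $R$, $A+R$, $A-R$, and put $U_u=\Pn[wu]$. Since $\Eb wu=0$, this is an average of centered vectors, and $\E|U_u|^2\le Cd_\iota/n$. For a unit vector $t$, truncation gives
\[
\Eb(t^\top w)^2u^2\le C\log n+\Eb\big[|w|^2u^2\mathbf 1\{u^2>C\log n\}\big]\le C'\log n .
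\]
So \eqref{eq:ada} applies with $\chi=1$, $\sigma^2\le Cn\log n$ and $B\le C\sqrt{d_\iota}\log n$. With probability at least $1-8e^{-x}$,
\[
\big||U_u|-\E|U_u|\big|\le\epsilon\,\E|U_u|+C_\epsilon D(x),\qquad D(x)=\sqrt{\frac{x\log n}{n}}+\frac{x\sqrt{d_\iota}\log n}{n}.
\]
Integrating this bound gives $\E|U_u|\le\|U_u\|_2\le(1+\epsilon)\E|U_u|+C_\epsilon D(1)$. By (A3) we can choose $x$ with $x/\ell\to\infty$ and $x\log n=o(\sqrt n)$. Then $D(x)^2=o(\delta_\iota)$. As $\epsilon$ is arbitrary, a union bound yields $|U_u|^2=\E|U_u|^2+o_p(\delta_\iota)$. By polarization and independence,
\[
U_A^\top U_R=\E U_A^\top U_R+o_p(\delta_\iota)=\frac{d_\iota}{n}(b-H)+o_p(\delta_\iota).
\]
Also $|U_A|^2+|U_R|^2=O_p(\delta_\iota)$, and $|b|,|H|\le\Eb|\xi|^2\le C$.

\emph{Proof of (a).} Let $\hat\Omega=\Pn ww^\top$. Partialling out the controls gives
\[
\frac{\hat\beta-\beta}{s}=\frac{\Pn[AR]-U_A^\top\hat\Omega^{-1}U_R}{\Pn[A^2]-U_A^\top\hat\Omega^{-1}U_A}.
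\]
By (A2), the numerator equals the right side of \eqref{eq:exp}. Both the numerator and the deviation of the denominator from one are $O_p(\sqrt{\ell/n}+\delta_\iota)$. Their product is $o_p(\delta_\iota)$ by (A3), which proves \eqref{eq:exp}.

Let $f_i=(w_i^\top\hat\Omega^{-1}U_A,\,w_i^\top\hat\Omega^{-1}U_R)$, so that $\Pn|f|^2=O_p(\delta_\iota)$. The sample residuals are
\[
\frac{\hat a_i}{\sigma_a}=A_i-f_i(1),\qquad \frac{\hat r_i}{\sigma_r}=R_i-f_i(2)-\frac{\hat\beta-\beta}{s}\cdot\frac{\hat a_i}{\sigma_a}.
\]
Hence $\hat\sigma_a/\sigma_a$, $\hat\sigma_r/\sigma_r$ and $\hat s/s$ are $1+o_p(1)$. Moreover $\hat e_i=(I+o_p(1))(e_i-f_i)$, with the same matrix for all $i$.

\emph{Proof of (c).} The last identity gives $\Pn|\hat e-e|^2=o_p(1)$ and
\begin{equation}\label{eq:res}
\Pn\Big[\frac{|w|^2}{n}|\hat e-e|^2\Big]\le o_p(1)\frac{d_\iota}{n}\Pn|\xi|^2+O_p(\delta_\iota)\max_i\frac{|w_i|^2}{n}=o_p(\delta_\iota).
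\end{equation}
On the event in (c), (A2) implies $\|\hat\Sigma-\Sigma\|_{op}=o_p(1)$, and hence $\|\hat\Sigma^{-1/2}\Sigma^{1/2}-I\|_{op}=o_p(1)$. Together with \eqref{eq:res}, this proves (c).

\emph{Proof of (b).} By (A2), $|\hat w_i|=(1+o_p(1))|w_i|$ uniformly in $i$. So \eqref{eq:res} gives $(d_\iota/n)\Pn|\hat\zeta-\zeta|^2=o_p(\delta_\iota)$. By Lemma~\ref{lem:V}(a) and \eqref{eq:q}, it remains to show that the empirical law of the $\zeta_i$ is within $o_p(1)$ of their average law in the quadratic Wasserstein distance.

Let $\Psi$ send each point of the disc of radius $t$ to the nearest point of a finite $\epsilon$-net of the disc, and all other points to zero. Then $\Eb|\zeta-\Psi\zeta|^2\le\epsilon^2+C/t^2$. By \eqref{eq:lln}, the same bound holds under $\Pn$ up to $o_p(1)$. Also by \eqref{eq:lln}, the laws of $\Psi\zeta$ under $\Pn$ and $\Eb$ differ by $o_p(1)$ in total variation. Let $\epsilon\to0$ and $t\to\infty$.

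For the claim about $\hat v$, the function $g_t(e)=\min(A^2,t)\min(R^2,t)$ is bounded and Lipschitz. Hence $\hat v^2\ge\Pn g_t(\hat e)=\Eb g_t(e)+o_p(1)$. By (A1), $\Eb g_t(e)\to v^2$ uniformly as $t\to\infty$. \qed

\medskip
We also record an upper bound on $\hat v$. Consider a regular law with $\ell=o(\min\{d^2/n,n/d\})$. By \eqref{eq:subg}, $\max_i|w_i|^2=O_p(d)$, so $\max_i|f_i|^2=O_p(d^2/n)$. Therefore $\hat v^2\le\Pn|\hat e|^4=O_p(1+d^3/n^2)$, and
\begin{equation}\label{eq:vhat}
(\hat v+\eta)\sqrt{\ell/n}=O_p\Big(\sqrt{\ell/n}+\frac dn\sqrt{d\ell/n}\Big)=o_p(d/n).
\end{equation}

\section{Proof of Theorem \ref{thm:opt}}\label{app:opt}

Unless stated otherwise, $w$, $e$ and $\xi$ are standardized under the given regular law. Regularity gives
\begin{equation}\label{eq:xi}
\E\xi=0,\qquad\E|\xi|^4\le C,\qquad\|\E\xi\xi^\top\|_{op}\le C/d .
\end{equation}

\subsection*{Part (a)}

\emph{Step 1: the signal.} Choose a signal $G$ whose value is within $\epsilon/8$ of $\V_+(\xi)$. By \eqref{eq:subg}, the event $F=\{|w|^2\le C_1d\}$ has probability at least $1-4e^{-d}$ for a suitable $C_1$. Add the indicator of $F$ to the signal.

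Write $\pi=\PP(F^c\mid G)$. Given $G$, the mean squared change in the conditional mean of $\xi$ is
\[
\pi(1-\pi)\big|\E[\xi\mid G,F]-\E[\xi\mid G,F^c]\big|^2\le2\E[|\xi|^2\mathbf 1_{F^c}\mid G]+2\pi\E[|\xi|^2\mid G].
\]
Its expectation is at most $4\{\E|\xi|^4\,\PP(F^c)\}^{1/2}=o(1)$. By \eqref{eq:q}, the enlarged signal, again denoted by $G$, has value $V_G\ge\V_+(\xi)-\epsilon/4$ for large $n$.

\emph{Step 2: the conditional target.} Let $(Z_i,G_i)$ be i.i.d., and let $\E'$ denote expectation given all the signals. Put
\[
\Omega'=\E'\Pn[ww^\top],\qquad U'=\E'\Pn[we^\top],\qquad \Xi'=\E'\Pn[ee^\top]-U'^\top\Omega'^{-1}U' .
\]
The target of the conditional array satisfies $\beta'-\beta=s\,\Xi'(1,2)/\Xi'(1,1)$. By Jensen's inequality and \eqref{eq:subg}, $\|\Omega'-I\|_{op}=o_p(1)$ and $\E'\Pn[ee^\top]=I+O_p(n^{-1/2})$.

The two columns of $U'$ are the two blocks of $(\sqrt d/n)\sum_im_i$, where $m_i=\E'\xi_i$. The $m_i$ are i.i.d.\ and inherit \eqref{eq:xi}. So $|U'|^2=O_p(d/n)$, and $q(\sum_im_i)$ has mean $nV_G$ and variance at most $C(n+n^2/d)$. Since $d\gg\sqrt n$, it follows that $\Xi'=I+o_p(1)$ and
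\begin{equation}\label{eq:shift}
\beta'=\beta-\frac{sd}{n}\{V_G+o_p(1)\}.
\end{equation}

\emph{Step 3: the conditional array satisfies (A1).} Let $\Delta=\Omega'^{-1}U'$. With probability tending to one, the standardized variables of the conditional array satisfy $|w'|\le2|w|$ and $|e'|\le2|e-\Delta^\top w|$. The difficulty is that $\Delta$ depends on the signals. We remove this dependence one observation at a time.

Let $\Omega_{-i}$ and $U_{-i}$ be $\Omega'$ and $U'$ with the $i$-th summand deleted. Set $\Delta_i=\Omega_{-i}^{-1}U_{-i}$ if $\Omega_{-i}\succeq I/2$ and $|U_{-i}|\le1/2$, and $\Delta_i=0$ otherwise. Then $|\Delta_i|\le1$, and $\Delta_i$ is independent of $(Z_i,G_i)$. Hence $g_i=|e_i|+|\Delta_i^\top w_i|$ satisfies $\E\exp(g_i^2/C)\le2$. By Jensen's inequality, so does $\E'g_i$.

Let $\mathcal E_0$ be the event that all observations satisfy $F$, that $\Omega'\succeq3I/4$, that $|U'|\le1/4$, and that $\max_i\sqrt d\,|m_i|/n\le1/4$. It is determined by the signals, and its probability tends to one. On $\mathcal E_0$, for large $n$, we have $\Delta_i=\Omega_{-i}^{-1}U_{-i}$ for every $i$. Therefore
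\[
\Omega'(\Delta-\Delta_i)=\frac1n\E'\big[w_i(e_i-\Delta_i^\top w_i)^\top\big].
\]
It follows that $|(\Delta-\Delta_i)^\top w_i|\le2C_1(d/n)\E'g_i$, and so $|e_i-\Delta^\top w_i|\le g_i+\E'g_i$ on $\mathcal E_0$. By Markov's inequality, for a suitable constant $C$,
\[
\E'\Pn\exp\{(|e'|^2+|w'|^2/d)/C\}=O_p(1).
\]
By Jensen's inequality, for every $\epsilon'>0$ there is then a constant $\kappa'$ such that the conditional array satisfies the bound in (A1) with probability at least $1-\epsilon'-o(1)$.

\emph{Step 4: conclusion.} The quantity in (A2), computed with $w'$ in place of $w$, is $o_p(1)$ unconditionally. So there is a sequence $\epsilon_n\to0$ such that, with probability tending to one, its conditional probability of exceeding $\epsilon_n$ is at most $\epsilon_n$.

Let $\mathcal C_n$ be the class of arrays that have this property and satisfy the bound in (A1) with $\kappa'$. Every sequence drawn from these classes satisfies (A1) and (A2). A valid interval therefore has coverage at least $1-\alpha-o(1)$ uniformly over $\mathcal C_n$. As $\epsilon'$ is arbitrary, Theorem~\ref{thm:transfer} gives $\PP(\beta'\in\hat I)\ge1-\alpha-o(1)$. By \eqref{eq:shift}, with at least this probability,
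\[
\inf\hat I\le\beta-\frac{sd}{n}\{\V_+(\xi)-\epsilon/2\}.
\]
The same argument with a nearly optimal signal for $\V_-$ gives $\sup\hat I\ge\beta+(sd/n)\{\V_-(\xi)-\epsilon/2\}$ with probability at least $1-\alpha-o(1)$. Together these prove (a).

\subsection*{Part (b)}

Apply a fixed linear map to the controls so that $\Sigma=I$ under the given law. This changes neither the coefficient nor conditions (A1) and (A2), for any array. Let $\phi_\pm$ be the functions of Lemma~\ref{lem:V}(d) for the given law, with tolerance $\epsilon/8$. Use the interval \eqref{eq:I} with $\eta=\epsilon/8$, but replace $\hat\V_\pm$ by $\Pn\phi_\pm(\hat\xi)$ whenever the eigenvalues of $\hat\Sigma$ lie in $[1/2,2]$.

Consider any sequence of arrays satisfying (A1) and (A2), with $\xi$ now standardized under that sequence. By \eqref{eq:H}, $\pm H\le\Eb\phi_\pm(\xi)$. On the eigenvalue event, \eqref{eq:lln}, Lemma~\ref{lem:exp}(c) and the bounds on $\phi_\pm$ give
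\[
\Pn\phi_\pm(\hat\xi)=\Eb\phi_\pm(\xi)+o_p(1).
\]
The proof of Theorem~\ref{thm:valid} now applies without further change, so the interval is valid. Under the given law the eigenvalue event has probability tending to one. By \eqref{eq:vhat}, the length is then at most $\{\W+\epsilon/2+o_p(1)\}sd/n$.

\subsection*{Part (c)}

Disclose $\xi$ when $q(\xi)>0$, and otherwise disclose only that $B=\{q(\xi)\le0\}$ occurred. This signal has value $\E[q(\xi)_+]+\PP(B)\,q(\E[\xi\mid B])$. By the Cauchy--Schwarz inequality and \eqref{eq:xi}, $\PP(B)|\E[\xi\mid B]|^2\le C/d$. So $\V_+(\xi)\ge\E[q(\xi)_+]-C/d$. Add the corresponding bound for $\V_-$. \qed

\section{Proof of Theorem \ref{thm:prop}}\label{app:prop}

Let $Q$ be the hat matrix of the controls.

(a) For a unit vector $u\in\R^2$ take $G_i=u^\top e_i$, and let $G=(G_1,\dots,G_n)^\top$. Under the conditional array, the residual of $e_i$ on the controls is $e_i-u(QG)_i$. Its average second moment matrix is
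\[
\Xi'=I-uu^\top+uu^\top\,G^\top(I-Q)G/n=I-\gamma uu^\top+o_p(1).
\]
The limit is non-singular, and $(QG)_i\sim N(0,h_i)$. So the average fourth moment of the standardized residuals of the conditional array is $O_p(1)$. As in Step 4 of Appendix~\ref{app:opt}, $\PP(\beta'\in\hat I)\ge1-\alpha-o(1)$. For $u$ proportional to $(1,\pm\sqrt{1-\gamma})$,
\[
\frac{\beta'-\beta}{s}=\frac{\Xi'(1,2)}{\Xi'(1,1)}=\mp\frac{\gamma}{2\sqrt{1-\gamma}}+o_p(1).
\]
The two choices of sign prove (a).

(b) Let $\mathbf e$ be the $n\times2$ matrix with rows $e_i^\top$, and put $\hat\Xi=\mathbf e^\top(I-Q)\mathbf e/n$. The normal equations give $Q\,\E\mathbf e=0$. Hence
\[
\E\hat\Xi=I-\frac1n\sum_ih_i\,\mathrm{Cov}(e_i),\qquad\text{so}\qquad(1-h)I\preceq\E\hat\Xi\preceq I .
\]
For a unit vector $u$ write $\mathbf eu=\mu+z$, with $\mu$ its mean. Then $n\,u^\top\hat\Xi u=|\mu|^2+2\mu^\top z+z^\top(I-Q)z$. The rows of $I-Q$ have norm at most one, so the variance of this quantity is at most $C\sum_i\E|e_i|^4=O(n)$. Thus $\hat\Xi=\E\hat\Xi+o_p(1)$. If $\lambda_1\ge\lambda_2$ are the eigenvalues of $\hat\Xi$, then
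\[
\frac{|\hat\beta-\beta|}{\hat s}=\frac{|\hat\Xi(1,2)|}{(\det\hat\Xi)^{1/2}}\le\frac{\lambda_1-\lambda_2}{2\sqrt{\lambda_1\lambda_2}}\le\frac{h}{2\sqrt{1-h}}+o_p(1).
\]
For the errors in (a), $\hat\Xi=(1-\gamma)I+o_p(1)$, and so $\hat s/s=1+o_p(1)$. \qed

\section{Proof of Lemma \ref{lem:refl}}\label{app:refl}

We smooth the maximum as in \citet{CCK}, and use a randomized Lindeberg argument in the spirit of \citet{DZ}. The interpolation runs from $-S$ to $S$, so no Gaussian approximation is needed.

Append to every vector its negative. The norm $\|\cdot\|_\infty$ then becomes a maximum over $2N$ coordinates $k$. Write $S=\sum_iy_i$, where the $y_i$ are independent with coordinates $\pm(A_iR_i-\E A_iR_i)/\sqrt n$. Put $\lambda=\ell^{1/3}n^{1/6}$ and
\[
F(z)=\lambda^{-1}\log\sum_ke^{\lambda z(k)},\qquad\pi_k(z)=\partial_kF(z).
\]
Then $0\le F(z)-\max_kz(k)\le\ell/\lambda=\ell^{2/3}n^{-1/6}$. By (A3), $\lambda\log n/\sqrt n\to0$. So (A1) and Jensen's inequality give, for large $n$ and all $k$,
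\begin{equation}\label{eq:mom}
\max_i\E e^{\lambda|y_i(k)|}\le2,\qquad\sum_i\E|y_i(k)|^me^{2\lambda|y_i(k)|}\le Cn^{1-m/2}\quad(m=2,3).
\end{equation}

\emph{Three inequalities.} Fix $z$ and write $\langle g\rangle=\sum_k\pi_k(z)g(k)$. Functions of $y$ inside these brackets act coordinatewise. The increment $D=F(z+y)-F(z)$ equals $\lambda^{-1}\log\langle e^{\lambda y}\rangle$, so $e^{\lambda|D|}\le\langle e^{\lambda|y|}\rangle$. The function $t\mapsto t\log^2t$ is increasing and convex on $[1,\infty)$. Therefore
\begin{equation}\label{eq:two}
D^2e^{\lambda|D|}\le\langle y^2e^{\lambda|y|}\rangle .
\end{equation}
On $[-1,1]$, the third derivative of $t\mapsto\log\langle e^{t\lambda y}\rangle$ is a third central moment under tilted weights. Its absolute value is at most $8\langle|\lambda y|^3e^{\lambda|y|}\rangle\langle e^{\lambda|y|}\rangle$. By Chebyshev's association inequality this is at most $8\langle|\lambda y|^3e^{2\lambda|y|}\rangle$. Taylor's theorem gives
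\begin{equation}\label{eq:three}
|F(z+y)-F(z-y)-2\langle y\rangle|\le3\lambda^2\langle|y|^3e^{2\lambda|y|}\rangle .
\end{equation}
Finally, let $y=\pm y_i$ and $|t|\le\lambda$. By \eqref{eq:mom}, $\lambda\E|D|\le\log2$. Jensen's inequality then gives
\begin{equation}\label{eq:cmp}
\E\big[e^{tF(z+y)}\pi_k(z+y)\big]=e^{tF(z)}\pi_k(z)\,\E e^{\lambda y(k)+(t-\lambda)D}\ge\tfrac14e^{tF(z)}\pi_k(z).
\end{equation}

\emph{The two means agree.} Let $\rho_i$ be independent signs with $\PP(\rho_i=1)=u$. Put $S_u=\sum_i\rho_iy_i$ and $z_i=\mu+S_u-\rho_iy_i$. Then
\[
\frac{d}{du}\E F(\mu+S_u)=\sum_i\E[F(z_i+y_i)-F(z_i-y_i)].
\]
The linear term in \eqref{eq:three} has mean zero. By \eqref{eq:cmp} with $t=0$, $\E\pi_k(z_i)\le4\E\pi_k(\mu+S_u)$. The derivative is therefore at most, in absolute value,
\[
12\lambda^2\sum_k\E\pi_k(\mu+S_u)\sum_i\E|y_i(k)|^3e^{2\lambda|y_i(k)|}\le\frac{C\lambda^2}{\sqrt n}.
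\]
Hence $|\E F(\mu+S)-\E F(\mu-S)|\le C\ell^{2/3}n^{-1/6}$.

\emph{Concentration.} Let $T=F(\mu+S)$, $z_i=\mu+S-y_i$ and $D_i=T-F(z_i)$. The modified logarithmic Sobolev inequality \citep[Theorem 6.6]{BLM} states that
\[
\mathrm{Ent}(e^{tT})\le\sum_i\E\big[e^{tT}(e^{-tD_i}+tD_i-1)\big].
\]
For $|t|\le\lambda$, the $i$-th term is at most $\frac12t^2\E[e^{tF(z_i)}D_i^2e^{\lambda|D_i|}]$. By \eqref{eq:two}, \eqref{eq:cmp} and \eqref{eq:mom},
\[
\mathrm{Ent}(e^{tT})\le2t^2\sum_k\E\big[e^{tT}\pi_k(\mu+S)\big]\sum_i\E y_i(k)^2e^{\lambda|y_i(k)|}\le Ct^2\,\E e^{tT}.
\]
Herbst's argument gives $\log\E e^{t(T-\E T)}\le Ct^2$ for $|t|\le\lambda$. Taking $t=\pm\sqrt x$, which is allowed because $x\le\lambda^2$, we get $\PP(|T-\E T|>C\sqrt x)\le2e^{-x}$. The same holds for $F(\mu-S)$. The lemma follows from these two bounds, the comparison of the means, and the bound on $F-\max$. \qed

\end{document}
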